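# Online estimation of the Hessian from stochastic gradient iterates with degenerate noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the iterates of a stochastic gradient algorithm hardly move in most directions, so recovering the Hessian from them looks like an ill-posed problem. We show that the symmetry of the Hessian removes the amplification of the noise. For a symmetric least squares estimator, the leading error in operator norm depends on how many eigenvalues of the covariance of the iterates have the same order of magnitude, and not on how small they are. In finite dimension, this rate is minimax for every spectrum, and without symmetry the problem can require exponentially more iterations. We also prove a central limit theorem for the curvature in a given direction, whose variance never exceeds the one-dimensional variance. Logistic regression and the geometric median are treated as examples.

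## 1 Introduction

Many problems involving functional or high dimensional data amount to finding
$$m=\arg\min_{h\in H}G(h),\qquad G(h)=\mathbb E[g(X,h)],$$
where $H$ is a separable Hilbert space. Stochastic gradient algorithms (Robbins and Monro, 1951) and their averages (Polyak and Juditsky, 1992) do this in one pass over the data. Their behaviour near $m$ is governed by the Hessian $\Gamma$ of $G$ at $m$ and by the covariance $S$ of the gradient noise.

Much work has been devoted to estimating the asymptotic variance $\Gamma^{-1}S\Gamma^{-1}$ from the iterates alone (Gahbiche and Pelletier, 2000; Chen et al., 2020; Wei et al., 2026). For steps of order $n^{-\alpha}$ in fixed dimension, Ni and Huo (2026) reach the optimal rate $n^{-(1-\alpha)/2}$ by estimating $\Gamma$ through a regression of the increments on the iterates. See also Belomestny et al. (2026) for lower bounds. In Hilbert spaces, Godichon-Baggioni (2017) observes that $\Gamma$ has infinite Frobenius norm, and builds a recursive estimator which avoids it.

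We ask whether the iterates reveal this Hessian all the same, and how accurately they do so in the directions where they barely move. Their rescaled covariance $Q$ is of trace class, and ordinary regression has to invert it. This is the usual ill-posedness of functional autoregression (Bosq, 2000; Mas, 2007). In finite dimension, error bounds for linear systems likewise deteriorate with the smallest eigenvalue of the state covariance (Simchowitz et al., 2018), and degenerate noise can make the sample complexity exponential in the dimension (Tsiamis and Pappas, 2021).

For gradient algorithms the answer is different. Let $T\asymp n^{1-\alpha}$ be the sum of the steps used. In the linear Gaussian model on $\mathbb R^D$, the minimax error in operator norm is of order
$$\sqrt{(w+\ln D)/T},$$
where $w$ is the largest number of eigenvalues of $Q$ in an interval $[x,2x]$. The condition number of $Q$ only enters, logarithmically, in the sample size from which this holds. Thus a flat spectrum gives the slowest rate. Our upper bound extends to nonlinear problems in Hilbert spaces, without assuming that $S$ is injective or commutes with $\Gamma$. Its source is the relation $\Gamma Q+Q\Gamma=S\ge0$, which forces a symmetric $\Gamma$ to be almost block diagonal along the scales of $Q$. We know of no earlier bound of this kind.

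Section 2 lists the assumptions. Section 3 defines the estimator and gives its rate and its asymptotic normality. Section 4 deals with optimality, and Section 5 with examples. The proofs are in Section 6 and in the Appendix.

## 2 Assumptions

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $uv^*$ for the operator $h\mapsto\langle v,h\rangle u$. For a positive invertible operator $R$, let $\mathcal L_R(Y)=RY+YR$. The inverse map
$$\mathcal L_R^{-1}(Y)=\int_0^\infty e^{-tR}Ye^{-tR}\,dt$$
preserves the order of self-adjoint operators.

Let $X_2,X_3,\dots$ be independent copies of $X$, independent of $m_1$, and let
$$m_{k+1}=m_k-\gamma_k\nabla_hg(X_{k+1},m_k),\qquad \gamma_k=c_\gamma k^{-\alpha},\quad \alpha\in(1/2,1).$$
We suppose that $\mathbb E[\nabla_hg(X,h)]=\nabla G(h)$ and that the following conditions hold.

- **(H1)** The operator $\Gamma$ is self-adjoint, with $aI\le\Gamma\le bI$ and $a>0$. The remainder $\delta(h)=\nabla G(h)-\Gamma(h-m)$ satisfies $\|\delta(h)\|\le\Lambda\|h-m\|^2$ for all $h$.
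- **(H2)** The variable $\chi(X,h)=\nabla_hg(X,h)-\nabla_hg(X,m)-\nabla G(h)$ satisfies $\mathbb E\|\chi(X,h)\|^4\le\Lambda^4\|h-m\|^4$ for all $h$.
- **(H3)** The variable $\xi=\nabla_hg(X,m)$ is square integrable with covariance $S$, and $\mathbb E\langle\xi,v\rangle^4\le\kappa\langle v,Sv\rangle^2$ for all $v$.
- **(H4)** For all $k$, $\mathbb E\|m_k-m\|^8\le L\gamma_k^4$.

Conditions (H1) and (H4) follow from assumptions (A1) to (A5b) of Godichon-Baggioni (2017); see Godichon-Baggioni (2016). Conditions (H2) and (H3) are additional, and are checked in Section 5. We call the noise *sub-Gaussian* if moreover $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\kappa\langle v,Sv\rangle}$ for all $v$. The *linear Gaussian model* is the case where the stochastic gradient is $\Gamma(h-m)+\xi$ with $\xi\sim\mathcal N(0,S)$, so that $\Lambda=0$.

Finally, let $Q=\mathcal L_\Gamma^{-1}(S)$, that is,
$$\Gamma Q+Q\Gamma=S.\tag{1}$$
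This is the asymptotic variance of $(m_n-m)/\sqrt{\gamma_n}$. In Godichon-Baggioni (2017), the operators $\Gamma,S,Q$ are denoted by $\Gamma_m,\Sigma',\Sigma_{RM}$.

## 3 Recursive estimation of the Hessian

### 3.1 Some existing estimators

Unless otherwise stated, sums over $k$ run over $n\le k<2n$, and a tilde denotes the arithmetic mean over this range. Put
$$T=\sum_k\gamma_k,\qquad \widehat Q=\frac1T\sum_k(m_k-\tilde m)(m_k-\tilde m)^*,\qquad \widehat C=\frac1T\sum_k\frac{m_k-m_{k+1}}{\gamma_k}(m_k-\tilde m)^*.$$
These operators are obtained from running sums, which can be restarted at powers of two.

Ordinary regression gives $\widehat C\widehat Q^{-1}$. Estimators of this type were studied by Lai and Robbins (1981) in dimension one, and by Ni and Huo (2026). In finite dimension, the resulting estimate of $\langle u,\Gamma u\rangle$ has asymptotic variance
$$\langle u,Su\rangle\langle u,Q^{-1}u\rangle/T,\tag{2}$$
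which can be arbitrarily large when $Q$ is ill conditioned.

### 3.2 A symmetric estimate

Fix $\eta\ge0$ and $\lambda_0\ge0$, and define $\widehat\Gamma$ by
$$(\widehat Q+\eta I)\widehat\Gamma+\widehat\Gamma(\widehat Q+\eta I)=\widehat C+\widehat C^*+2\eta\lambda_0I,\tag{3}$$
with $\widehat\Gamma=0$ if $\widehat Q+\eta I$ is singular. For $\eta=0$, this is the classical normal equation of least squares over symmetric matrices (Higham, 1988). It is solved by one diagonalization of $\widehat Q$, at the time when the estimate is needed.

Suppose that $\eta_*=\eta+\inf\operatorname{spec}Q$ is positive. For $i\ge0$, let $P_i$ be the spectral projector of $Q+\eta I$ on the *scale* $[e^i\eta_*,e^{i+1}\eta_*)$. Define
$$w_i=\operatorname{tr}\big(P_iQ(Q+\eta I)^{-1}\big),\qquad N=\sum_iw_i,\qquad d_\eta=1+\max_iw_i+\ln(1+N).$$
Thus $N$ is the usual effective dimension, and $w_i$ is the share of one scale. Finally, let
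$$\ell=1+\ln\frac{\|Q\|+\eta}{\eta_*},\qquad \epsilon=\sqrt{\frac{d_\eta}T},\qquad \nu=\frac{\Lambda\sqrt{\gamma_n}+e^{-aT/3}}{\sqrt{\eta_*}}.$$

**Theorem 3.1.** *Suppose that (H1) to (H4) hold, and let $\rho\in(0,1)$. There are $c,C>0$, depending only on $a,b,\kappa,L,\alpha,c_\gamma,\rho$, with the following property. If*
$$\ell^6\Big(\frac{d_\eta}T+\frac{d_\eta^5}n\Big)+\ell\nu^2\le c,\tag{4}$$
*then, with probability at least $1-\rho$, we have $\widehat\Gamma-\Gamma=\Delta+B$, where*
$$\|\Delta\|\le C(\epsilon+\nu),\qquad \pm B\le2\|\Gamma-\lambda_0I\|\,\eta(Q+\eta I)^{-1}.$$
*If $\Gamma=\lambda_0I+S^{1/2}KS^{1/2}$ with $K$ bounded, then also $\|B\|\le C\|K\|\eta$. For sub-Gaussian noise, the term $d_\eta^5/n$ can be omitted from (4).*

The leading error $\epsilon$ is not divided by any eigenvalue. Only the initial condition and the departure from linearity are amplified, through $\nu$. Both are of smaller order, since $\sqrt{\gamma_n}=o(T^{-1/2})$. The exponents in (4) have not been optimized.

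**Remark 3.1.** With $\eta=T^{-1/4}$, we have $d_\eta=O(T^{1/4})$, and (4) holds for large $n$. Hence $\widehat\Gamma u\to\Gamma u$ in probability for every $u\perp\ker Q$. This restriction is necessary, because the linear Gaussian model started at $m$ never leaves $m+(\ker Q)^\perp$.

**Remark 3.2.** If $S$ has rank $r$, Lemma 6.1 gives $w_i\le\sqrt e\,rb/a$. The leading error is then $O\big(\sqrt{(r+\ln(1+N))/T}\big)$, although most directions are excited only indirectly, through $\Gamma$.

### 3.3 Asymptotic normality

**Theorem 3.2.** *Suppose that (H1) to (H4) hold, and let $\|u\|=1$. Let $\eta=\eta_n\to0$ be such that*
$$\ell^6\Big(\frac{d_\eta^2}T+\frac{d_\eta^5}n\Big)\to0,\qquad T\nu^2\to0,\qquad \sqrt T\,\eta\langle u,(Q+\eta I)^{-1}u\rangle\to0.$$
*Then $\sqrt T\langle u,(\widehat\Gamma-\Gamma)u\rangle$ converges in law to $\mathcal N(0,\sigma^2(u))$, where, with $u_t=e^{-tQ}u$,*
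$$\sigma^2(u)=4\int_0^\infty\!\!\int_0^\infty\langle u_s,Su_t\rangle\langle u_s,Qu_t\rangle\,ds\,dt\ \le\ 2\langle u,\Gamma u\rangle.$$
*Equality holds when $u$ is an eigenvector of $Q$ with a positive eigenvalue.*

In dimension one, (2) equals $2\Gamma/T$. Each admissible curvature is therefore estimated at least as accurately as in dimension one, whatever the noise covariance. In particular, the interval
$$\langle u,\widehat\Gamma u\rangle\pm1.96\sqrt{2\langle u,\widehat\Gamma u\rangle_+/T}$$
has asymptotic coverage at least 95%.

**Remark 3.3.** In finite dimension with $Q$ invertible, the choice $\eta=0$ works for every $u$. Suppose instead that the eigenvalues of $Q$ decay exponentially and that $u\in\operatorname{ran}Q^\theta$, with $0<\theta\le1/2$. Then $\eta=n^{-r}$ works if $(1-\alpha)/(4\theta)<r<2\alpha-1$, and the upper constraint disappears when $\Lambda=0$. This covers directions for which $\langle u,Q^{-1}u\rangle=\infty$.

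## 4 Optimality and the role of symmetry

For a class $\mathcal P$ of models, let $\mathcal R_n(\mathcal P)$ be the infimum of the numbers $r$ for which some estimator $\Gamma_n$ based on $m_1,\dots,m_{2n}$ satisfies $\sup_{\mathcal P}\mathbb P(\|\Gamma_n-\Gamma\|>r)\le1/4$.

Let $q_1\ge\dots\ge q_D>0$ have sum one, and put $w(q)=\max_{x>0}\#\{j:x\le q_j\le2x\}$. Let $\mathcal P(q)$ consist of the linear Gaussian models on $\mathbb R^D$ such that $\|m_1-m\|\le1$, $\|\Gamma-I\|\le1/2$, and the $j$-th eigenvalue of $Q$ lies in $[q_j/4,4q_j]$ for every $j$. Define $\mathcal P'(q)$ in the same way, without requiring $\Gamma$ to be symmetric and with $Q=\int_0^\infty e^{-t\Gamma}Se^{-t\Gamma^*}dt$.

**Theorem 4.1.** *If $T\ge C(1+\ln(q_1/q_D))^6(w(q)+\ln D)$, then*
$$\mathcal R_n(\mathcal P(q))\asymp\sqrt{\frac{w(q)+\ln D}T},$$
*and $\widehat\Gamma$ with $\eta=0$ attains this rate. In contrast, for all $D\ge2$ and all $n$,*
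$$\mathcal R_n(\mathcal P'(q))\ge c\min\Big(1,\sqrt{\frac{q_1}{q_DT}}\Big).$$
*All constants depend only on $\alpha$ and $c_\gamma$.*

For $q_j\propto2^{-j}$, a small fixed error is reached with $T$ of order $D^6\ln D$ in the symmetric case. Without symmetry, $T$ must be at least of order $2^D$.

In infinite dimension, the whole noncompact Hessian can be estimated in operator norm when it has the form met in Section 5.

**Theorem 4.2.** *Suppose that (H1) to (H4) hold, that $\dim H=\infty$, and that $\alpha\ge3/5$ or $\Lambda=0$. Suppose that $\Gamma=\lambda_0I+S^{1/2}KS^{1/2}$ with $K$ bounded, and let $s_j$ be the eigenvalues of $S$. Then $\|\widehat\Gamma-\Gamma\|=O_{\mathbb P}(v_n)$ in the following cases:*

1. *$s_j\asymp j^{-\tau}$ with $\tau>1$, and $\eta=v_n=T^{-\tau/(2\tau+1)}$;*
2. *$s_j\asymp e^{-\tau j}$ with $\tau>0$, $\eta=T^{-1/2}$ and $v_n=\sqrt{\ln\ln n/T}$.*

*Fix such an $S$ with $\|S\|\le1/2$. Over the linear Gaussian models with $\lambda_0=1$, $\|K\|\le1$ and $\|m_1-m\|\le1$, we have $\mathcal R_n\asymp v_n$. If $K$ is not required to be self-adjoint, then $\mathcal R_n\ge cT^{-1/4}$ in both cases.*

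The form of $\Gamma$ assumed here is equivalent to $\pm(\Gamma-\lambda_0I)\le CS$ for some $C$.

## 5 Applications

In both examples, $X$ is Gaussian with a covariance $V_X$ of infinite rank, and (H1) and (H4) follow from the framework recalled in Section 2.

### 5.1 Application to logistic regression

Let $X$ be centered, let $Y\in\{-1,1\}$, and suppose that $\pi=\mathbb P(Y=1\mid X)\in(0,1)$ almost surely. Consider the loss $\ln(1+e^{-Y\langle X,h\rangle})+\lambda_0\|h\|^2/2$, with $\lambda_0>0$. Its gradient is Lipschitz with constant $\lambda_0+\|X\|^2/4$, which gives (H2).

The variable $\xi$ is obtained by centering $\zeta X$, for a scalar $|\zeta|\le1$. Hence $S\le V_X$ and $\mathbb E\langle\xi,v\rangle^4\le48\langle v,V_Xv\rangle^2$. Conditioning on $X$ gives $S\ge\mathbb E[\pi(1-\pi)XX^*]$. Choose $t>0$ with $\mathbb P(\pi(1-\pi)\ge t)\ge3/4$. Since $\langle X,v\rangle^2\ge0.4\langle v,V_Xv\rangle$ with probability at least $1/2$, we get $S\ge tV_X/10$, and (H3) follows.

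Finally, $0\le\Gamma-\lambda_0I\le V_X/4$. Thus Theorem 4.2 applies, with the eigenvalues of $V_X$ in place of the $s_j$.

### 5.2 Application to the geometric median

Let $g(x,h)=\|x-h\|-\|x\|$, so that $m=\mathbb EX$, and write $X'=X-m$. All the negative moments of $\|X-h\|$ are bounded uniformly in $h$. The bound $\|\nabla_hg(X,h)-\nabla_hg(X,m)\|\le2\|h-m\|/\|X'\|$ gives (H2). By the Cauchy–Schwarz inequality,
$$\mathbb E\langle\xi,v\rangle^4\le\big(\mathbb E\langle X',v\rangle^8\,\mathbb E\|X'\|^{-8}\big)^{1/2},\qquad \mathbb E\langle\xi,v\rangle^2\ge\frac{(\mathbb E|\langle X',v\rangle|)^2}{\mathbb E\|X'\|^2}.$$
Hence (H3) holds and $cV_X\le S\le CV_X$. With $\lambda_0=\mathbb E\|X'\|^{-1}$, we also have
$$0\le\lambda_0I-\Gamma=\mathbb E\big[\|X'\|^{-3}X'X'^*\big]\le CS.$$

Theorems 3.1 and 3.2 apply with any choice of $\lambda_0$ in (3). Theorem 4.2 needs its true value, so one scalar must be recorded besides the iterates. The mean of the $\|X_{k+1}-m_k\|^{-1}$ estimates $\lambda_0$ with error $O_{\mathbb P}(\sqrt{\gamma_n})$, and $\widehat\Gamma$ is 1-Lipschitz in $\lambda_0$. The rates are therefore unchanged.

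## 6 Proofs

### 6.1 Some decompositions

Write $\gamma=\gamma_n$, $d=d_\eta$, $Q_\eta=Q+\eta I$ and $W=Q_\eta^{-1/2}$. We have $T\asymp n\gamma$ and, since $\alpha>1/2$, $\gamma\le C/T$ and $T^2\le Cn$. Taking $c$ small in (4) forces $n$ to be large, so we may assume that $n\ge2$ and $2b\gamma\le1$.

Put $x_k=m_k-m$, $\xi_{k+1}=\nabla_hg(X_{k+1},m)$, $\chi_{k+1}=\chi(X_{k+1},m_k)$ and $\delta_k=\delta(m_k)$. Then $\widehat C=\Gamma\widehat Q+E$, where
$$E=\frac1T\sum_k(\xi_{k+1}+\chi_{k+1}+\delta_k)(x_k-\tilde x)^*.$$
When $\widehat Q+\eta I$ is invertible, (3) gives $\widehat\Gamma-\Gamma=\Delta+B$, with
$$\Delta=\mathcal L_{\widehat Q+\eta I}^{-1}(E+E^*),\qquad B=2\eta\,\mathcal L_{\widehat Q+\eta I}^{-1}(\lambda_0I-\Gamma).\tag{5}$$

Let $n_0=\lceil n/2\rceil$. Define the linearized algorithm by $z_{n_0}=0$ and $z_{k+1}=(I-\gamma_k\Gamma)z_k-\gamma_k\xi_{k+1}$, and put
$$r_k=x_k-z_k,\qquad Z=\frac1T\sum_kz_kz_k^*,\qquad M=\frac1T\sum_k\xi_{k+1}z_k^*.$$
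Expand $z_{k+1}z_{k+1}^*$, divide by $\gamma_kT$, sum over $k$ and subtract (1). This gives
$$\mathcal L_\Gamma(Z-Q)=-M-M^*+F_1+F_2,\tag{6}$$
where
$$F_1=\frac1T\sum_k\gamma_k\big(\xi_{k+1}\xi_{k+1}^*-S+\xi_{k+1}(\Gamma z_k)^*+\Gamma z_k\xi_{k+1}^*\big),$$
$$F_2=\frac1T\sum_k\gamma_k\Gamma z_k(\Gamma z_k)^*-\frac1T\sum_k\frac{z_{k+1}z_{k+1}^*-z_kz_k^*}{\gamma_k}.$$

### 6.2 Two lemmas on the Lyapunov equation

Put $|Y|_\infty=\max_{i,j}\|P_iYP_j\|$. At most $\ell$ of the $P_i$ are nonzero, so $\|Y\|\le\ell|Y|_\infty$ and $N\le\ell d$. For $i\ge1$ we have $QW^2\ge1/2$ on the range of $P_i$. Hence $\operatorname{rank}P_i\le2w_i$ for $i\ge1$, and at most $1+2N$ of the $P_i$ are nonzero.

The first lemma is where symmetry acts: on each scale, the noise is no larger than the motion of the iterates.

**Lemma 6.1.** *Let $A=W\Gamma W^{-1}$. Then $A+A^*\ge0$, $\|A\|\le5b\ell$, and*
$$|WSW|_\infty\le2\sqrt e\,b,\qquad 2aw_i\le\operatorname{tr}(P_iWSW)\le2bw_i.$$
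*Moreover, in both the operator norm and the trace norm,*
$$\|W\mathcal L_\Gamma^{-1}(Y)W\|\le\frac\ell{2a}\|WYW\|.\tag{7}$$

*Proof.* By (1), $A+A^*=W(S+2\eta\Gamma)W\ge WSW\ge0$. For $j\le i$,
$$\|P_iAP_j\|\le be^{(j+1-i)/2}\le\sqrt e\,b.$$
The diagonal blocks of $A+A^*$, and therefore those of $WSW$, have norm at most $2\sqrt e\,b$. Both operators are positive, so the same bound holds for all their blocks. For $j>i$, it follows that
$$\|P_iAP_j\|\le\|P_i(A+A^*)P_j\|+\|P_jAP_i\|\le3\sqrt e\,b\le5b.$$
Thus $\|A\|\le5b\ell$. The trace bounds follow from $\operatorname{tr}(P_iWSW)=2\operatorname{tr}(\Gamma QW^2P_i)$.

Since $A+A^*\ge0$ and $e^{-tA}=We^{-t\Gamma}W^{-1}$, we have $\|e^{-tA}\|^2\le\min(1,e^{\ell-1-2at})$. The integral of this bound is $\ell/(2a)$. Inequality (7) now follows from $W\mathcal L_\Gamma^{-1}(Y)W=\int_0^\infty e^{-tA}WYWe^{-tA^*}dt$. ∎

**Lemma 6.2.** *Let $Y$ be self-adjoint. Then $\|\mathcal L_{Q_\eta}^{-1}(Y)\|\le C|WYW|_\infty$. If $R=W(\widehat Q-Q)W$ satisfies $\sqrt\ell\|R\|\le1/20$, then $\widehat Q+\eta I\ge Q_\eta/2$, and*
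$$\|\mathcal L_{\widehat Q+\eta I}^{-1}(Y)\|\le C|WYW|_\infty,\qquad \|\mathcal L_{\widehat Q+\eta I}^{-1}(Y)-\mathcal L_{Q_\eta}^{-1}(Y)\|\le C\sqrt\ell\,\|R\|\,|WYW|_\infty.$$
*Here $C$ is an absolute constant.*

*Proof.* Put $\|U\|_*=\max_{i,j}e^{|i-j|/2}\|P_iUP_j\|$. Summing along block diagonals gives $\|U\|\le5\|U\|_*$. By the integral formula for $\mathcal L^{-1}$,
$$\|P_i\mathcal L_{Q_\eta}^{-1}(Y)P_j\|\le\frac{\|P_iYP_j\|}{\eta_*(e^i+e^j)}\le\frac{e^{1+(i+j)/2}}{e^i+e^j}|WYW|_\infty.$$
Therefore
$$\|\mathcal L_{Q_\eta}^{-1}(Y)\|_*\le e\,|WYW|_\infty.\tag{8}$$

Next, $W(\widehat Q+\eta I)W=I+R\ge I/2$. Let $U=\mathcal L_{\widehat Q+\eta I}^{-1}(Y)$ and $U_0=\mathcal L_{Q_\eta}^{-1}(Y)$. Then
$$U_0-U=\mathcal L_{Q_\eta}^{-1}\big(U(\widehat Q-Q)+(\widehat Q-Q)U\big),\qquad WU(\widehat Q-Q)W=(WUW^{-1})R.$$
Each block of $WUW^{-1}$ has norm at most $\sqrt e\|U\|_*$, so $\|P_iWUW^{-1}\|\le\sqrt{e\ell}\,\|U\|_*$. By (8),
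$$\|U-U_0\|_*\le9\sqrt\ell\,\|R\|\,\|U\|_*\le\|U\|_*/2.$$
Thus $\|U\|_*\le2\|U_0\|_*$, and both bounds follow. ∎

### 6.3 Proof of Theorem 3.1

**Proposition 6.1.** *Under the assumptions of Theorem 3.1, with probability at least $1-\rho$,*
$$|WMW|_\infty\le C\epsilon,\qquad \|W(Z-Q)W\|\le C\ell^2\epsilon,\tag{9}$$
$$\|W(\widehat Q-Q)W\|\le C(\ell^2\epsilon+\nu),\qquad \|W(E-M)W\|\le C(\ell^2\epsilon^2+\nu).\tag{10}$$

*Proof.* We intersect a fixed number of events, most of them given by Markov's inequality. The constants are chosen so that the total probability of failure is at most $\rho$. The constant $c$ in (4) is chosen last.

**Moments of the linearized algorithm.** For $n_0\le j\le k\le2n$, let $\beta_{k,j}=\prod_{i=j}^{k-1}(I-\gamma_iA)$. The steps involved lie in $[\gamma/2,2\gamma]$. Conjugating by $W$ gives
$$\|\beta_{k,j}\|^2\le e^{\ell-a\gamma(k-j)}.$$
By Lemma 6.1, we also have $\|I-\gamma_iA\|^2\le1+C\gamma^2\ell^2$. When $a\gamma(k-j)\le\ell$, this gives $\|\beta_{k,j}\|^2\le e^{C\gamma\ell^3}\le C$. Hence the numbers $\|\beta_{k,j}\|$ are bounded, and their sums over either index are at most $C\ell/\gamma$.

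Now $Wz_k=-\sum_{j=n_0}^{k-1}\gamma_j\beta_{k,j+1}W\xi_{j+1}$, while $\mathbb E\|W\xi\|^2\le2bN$ and $\|WSW\|\le C\ell$. By independence,
$$\mathbb E\|Wz_k\|^2\le C\gamma\ell N,\qquad \mathbb E[z_kz_k^*]\le C\gamma\ell^2Q_\eta,\qquad \mathbb E\|W\tilde z\|^2\le C\ell^2N/n.\tag{11}$$
The moment comparison in (H3) passes to independent sums, and then to norms by Minkowski's inequality. Thus, for every bounded operator $U$,
$$\mathbb E\|U\xi\|^4\le C(\mathbb E\|U\xi\|^2)^2,\qquad \mathbb E\|Uz_k\|^4\le C(\mathbb E\|Uz_k\|^2)^2.\tag{12}$$

**Bounding $F_1$ and $F_2$.** We have $\mathbb E\|W\Gamma z_k\|^2\le\|A\|^2\,\mathbb E\|Wz_k\|^2\le C\gamma\ell^3N\le CN$. The terms of $F_1$ are martingale differences, so
$$\mathbb E\|WF_1W\|_F^2\le CN^2/n\le CN^2/T^2.$$
Summation by parts in the second sum of $F_2$, together with (11), gives
$$\mathbb E\|WF_2W\|_1\le C\gamma\ell^3N+C\ell N/T\le C\ell^4\epsilon^2.$$
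Take expectations in (6) and apply (7) in trace norm. This yields $\|W(\mathbb EZ-Q)W\|_1\le C\ell^5\epsilon^2\le C$, and hence $\mathbb E\operatorname{tr}(P_0WZW)\le Cd$. By these bounds, (11), (12) and Markov's inequality, we may assume that
$$\|W(F_1+F_2)W\|\le C\ell^4\epsilon^2,\qquad \operatorname{tr}(P_0WZW)\le Cd,\tag{13}$$
$$\frac d{T^2}\sum_k\|W\xi_{k+1}\|^4\|Wz_k\|^4\le\frac{Cd\ell^2N^4}n\le\frac{C\ell^6d^5}n.\tag{14}$$

**Proof of (9).** Put $R_0=W(Z-Q)W$. For each pair of nonzero projectors, apply Lemma A.1 with $f_{k+1}=P_iW\xi_{k+1}$ and $y_k=P_jWz_k/\sqrt T$. There are at most $(1+2N)^2$ pairs, so a union bound allows $t\le Cd$.

In the notation of that lemma, Lemma 6.1 gives $\|V\|+\operatorname{tr}V/d\le C$. Also $Y=P_jWZWP_j$ has norm at most $1+\|R_0\|$. Its trace is at most $2d\|Y\|$ if $j\ge1$, and at most $Cd$ if $j=0$, by (13). The quartic term is bounded by (14) and (4), and it is absent for sub-Gaussian noise. Therefore
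$$|WMW|_\infty\le C\epsilon(1+\|R_0\|).$$
On the other hand, (6), (7) and (13) give
$$\|R_0\|\le C\ell^2|WMW|_\infty+C\ell^5\epsilon^2.$$
Since $\ell^3\epsilon\le\sqrt c$, these two inequalities imply (9) when $c$ is small.

**Proof of (10).** We have $r_{n_0}=x_{n_0}$ and $r_{k+1}=(I-\gamma_k\Gamma)r_k-\gamma_k(\chi_{k+1}+\delta_k)$. Moreover, $\sum_{j=n_0}^{n-1}\gamma_j\ge T/3$. By (H1), (H2) and (H4),
$$\|\chi_{k+1}\|_{L^4}\le C\Lambda\sqrt\gamma,\qquad \|\delta_k\|_{L^4}\le C\Lambda\gamma.$$
Unroll the recursion, and use Burkholder's inequality for the $\chi$ terms and Minkowski's inequality for the $\delta$ terms. For $n\le k<2n$, this gives $\|r_k\|_{L^4}\le C\sqrt\gamma(e^{-aT/3}+\Lambda\sqrt\gamma)$. Thus
$$\|Wr_k\|_{L^4}+\|W\delta_k\|_{L^4}\le C\sqrt\gamma\,\nu,\qquad \|W\chi_{k+1}\|_{L^4}\le C\nu.\tag{15}$$
Write $\tilde\xi$ for the mean of the $\xi_{k+1}$. By (11), (15) and Markov's inequality, we may assume that
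$$\frac1T\sum_k\big(\|Wr_k\|^2+\|W\delta_k\|^2\big)\le C\nu^2,\quad \frac nT\|W\tilde z\|^2\le C\ell^3\epsilon^2,\quad \frac nT\|W\tilde\xi\|\|W\tilde z\|\le C\ell^2\epsilon^2.\tag{16}$$

Centering the $z_k$ changes $WZW$ by at most $C\ell^3\epsilon^2$. Replacing $z_k-\tilde z$ by $x_k-\tilde x$ changes it by at most $C(\nu+\nu^2)$, by the Cauchy–Schwarz inequality and $\|WZW\|\le2$. This proves the first part of (10). For the second part, write
$$E-M=-\frac nT\tilde\xi\tilde z^*+\frac1T\sum_k\delta_k(x_k-\tilde x)^*+\frac1T\sum_k\xi_{k+1}(r_k-\tilde r)^*+\frac1T\sum_k\chi_{k+1}(x_k-\tilde x)^*,$$
and multiply by $W$ on both sides. By (16), the first term has norm at most $C\ell^2\epsilon^2$, and the second at most $C\nu\|W\widehat QW\|^{1/2}\le C\nu$.

For the last two terms, let $f_{k+1}$ be martingale differences and let $y_k$ be adapted, with $\|f_{k+1}\|_{L^4}\le A_1$ and $\|y_k\|_{L^4}\le\sqrt\gamma A_2$. Orthogonality of the increments and the Cauchy–Schwarz inequality give
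$$\mathbb E\Big\|\frac1T\sum_kf_{k+1}(y_k-\tilde y)^*\Big\|_F\le\frac{2\sqrt{n\gamma}}TA_1A_2\le\frac{CA_1A_2}{\sqrt T}.$$
Apply this to $(W\xi_{k+1},Wr_k)$ and to $(W\chi_{k+1},Wx_k)$. By (11), (12) and (15), both bounds are at most $C\nu\sqrt{(1+\ell N)/T}\le C\nu$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.1.* On the event of Proposition 6.1, condition (4) gives $\sqrt\ell\|W(\widehat Q-Q)W\|\le1/20$ and $|WEW|_\infty\le C(\epsilon+\nu)$. The bound on $\Delta$ follows from (5) and Lemma 6.2. Since $\mathcal L^{-1}$ preserves order,
$$\pm B\le\|\Gamma-\lambda_0I\|\,\eta(\widehat Q+\eta I)^{-1}\le2\|\Gamma-\lambda_0I\|\,\eta Q_\eta^{-1}.$$
Finally, Lemma 6.1 gives $\|P_iWS^{1/2}\|^2\le2\sqrt e\,b$. Hence $|WS^{1/2}KS^{1/2}W|_\infty\le C\|K\|$, and Lemma 6.2 gives the last bound on $B$. ∎

### 6.4 Proof of Theorem 3.2

Proposition 6.1 applies for every $\rho$ and all large $n$. Together with Lemma 6.2, it gives
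$$\|\Delta-\mathcal L_{Q_\eta}^{-1}(M+M^*)\|=O_{\mathbb P}(\ell^3\epsilon^2+\nu)=o_{\mathbb P}(T^{-1/2}).$$
Also $\langle u,Bu\rangle=o_{\mathbb P}(T^{-1/2})$, by Theorem 3.1. Let $J=\mathcal L_{Q_\eta}^{-1}(uu^*)$, which is positive and of trace class. Then
$$\sqrt T\langle u,(\widehat\Gamma-\Gamma)u\rangle=\frac2{\sqrt T}\sum_k\langle\xi_{k+1},Jz_k\rangle+o_{\mathbb P}(1).$$
The first term on the right is a martingale with predictable variation $4\operatorname{tr}(JSJZ)$.

The equation $Q_\eta J+JQ_\eta=uu^*$ gives $\operatorname{tr}(JQ_\eta)=1/2$ and $\operatorname{tr}(JS)\le\operatorname{tr}(J\mathcal L_{Q_\eta}(\Gamma))=\langle u,\Gamma u\rangle$. Hence
$$\operatorname{tr}(JSJQ_\eta)\le\operatorname{tr}(JS)\operatorname{tr}(JQ_\eta)\le b/2.\tag{17}$$
By (9) and (17), the predictable variation differs by $o_{\mathbb P}(1)$ from
$$4\operatorname{tr}(JSJQ)=4\int_0^\infty\!\!\int_0^\infty e^{-2\eta(s+t)}\langle u_s,Su_t\rangle\langle u_s,Qu_t\rangle\,ds\,dt.$$
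The integrand is dominated by $\psi(s)\psi(t)$, where $\psi(t)=\|S^{1/2}u_t\|\|Q^{1/2}u_t\|$. By (1),
$$\|S^{1/2}u_t\|^2=-\frac d{dt}\langle u_t,\Gamma u_t\rangle,\qquad \|Q^{1/2}u_t\|^2=-\frac12\frac d{dt}\|u_t\|^2.$$
Thus $(\int_0^\infty\psi)^2\le\langle u,\Gamma u\rangle/2$. This proves that $\sigma^2(u)\le2\langle u,\Gamma u\rangle$ and, by dominated convergence, that the predictable variation tends in probability to $\sigma^2(u)$.

By (H3), (11), (12) and (17), the fourth moments of the increments sum to $O(\ell^4/n)$, which tends to zero. The martingale central limit theorem gives the convergence in law. Finally, if $Qu=qu$ with $q>0$, then $\langle u,Su\rangle=2q\langle u,\Gamma u\rangle$, and direct integration gives $\sigma^2(u)=2\langle u,\Gamma u\rangle$. ∎

### 6.5 Proof of Theorems 4.1 and 4.2

**Upper bound in Theorem 4.1.** On $\mathcal P(q)$ we have $\operatorname{tr}S=2\operatorname{tr}(\Gamma Q)\le12$. Hence (H1) to (H4) hold with uniform constants, with $\Lambda=0$, and with sub-Gaussian noise. For $\eta=0$,
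$$d_\eta\le C(w(q)+\ln D),\qquad \ell\le C(1+\ln(q_1/q_D)),\qquad \nu\le2\sqrt{Dq_1/q_D}\,e^{-T/6}.$$
The condition on $T$ gives $\nu\le T^{-1/2}$ and the sub-Gaussian form of (4). Theorem 3.1 applies, with $B=0$.

**Upper bounds in Theorem 4.2.** We first show that $cS\le Q\le CS$. Since $S$ is compact, $\lambda_0$ belongs to the spectrum of $\Gamma$, so $\lambda_0\ge a$. Put $U_t=e^{-t(\lambda_0I+KS)}$. Then $e^{-t\Gamma}S^{1/2}=S^{1/2}U_t$, and Duhamel's formula gives
$$U_t=e^{-\lambda_0t}I-\int_0^te^{-\lambda_0(t-s)}KS^{1/2}e^{-s\Gamma}S^{1/2}\,ds.$$
Thus $\|U_t\|\le(1+\|K\|\|S\|t)e^{-at}$, while $\|U_t^{-1}\|\le e^{Ct}$. The claim follows from $Q=S^{1/2}\big(\int_0^\infty U_tU_t^*dt\big)S^{1/2}$.

The eigenvalues of $Q$ are therefore comparable to the $s_j$. In case 1, $d_\eta\le C\eta^{-1/\tau}=CT^{1/(2\tau+1)}$. In case 2, $\max_iw_i\le C$ and $N\le C\ln n$, so $d_\eta\le C\ln\ln n$. In both cases, $\ell=O(\ln n)$, $d_\eta^5=O(T^{5/3})$ and $\eta\ge T^{-1/2}$. If $\alpha\ge3/5$, then $\gamma\le CT^{-3/2}\le C\eta^3$. Hence $\nu=O(\eta)$, which is also true if $\Lambda=0$. Condition (4) holds for large $n$, and Theorem 3.1 bounds the error by $C(\epsilon+\eta)\le Cv_n$. The constants are uniform on the stated class.

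**Lower bounds with symmetry.** Fix $S$, with eigenvectors $\phi_j$ and eigenvalues $s_j$, and take $m_1=m=0$. Let $\mathbb P_\Gamma$ be the law of $(m_1,\dots,m_{2n})$. The perturbations below take their values in the span of finitely many $\phi_j$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_\Gamma,\mathbb P_I)=\frac12\sum_{k=1}^{2n-1}\mathbb E_\Gamma\|S^{-1/2}(\Gamma-I)m_k\|^2.$$
Let $F$ be spanned by eigenvectors of $S$ whose eigenvalues lie in $[x,C_0x]$. Let $\Gamma=I\pm\theta uu^*$, with $u\in F$ a unit vector and $0<\theta\le1/2$. The space $F$ is invariant under $\Gamma$ and $S$, and the recursion for the covariance of $m_k$ on $F$ gives $\mathbb E_\Gamma\langle u,m_k\rangle^2\le CC_0x\gamma_k$. Since $\sum_{k=1}^{2n-1}\gamma_k\le CT$,
$$\mathrm{KL}(\mathbb P_\Gamma,\mathbb P_I)\le CC_0\theta^2T.$$

Take $p\ge1$ such vectors $u$, possibly in different spaces $F$, with pairwise inner products at most $1/2$ in absolute value. The $2p$ alternatives and $I$ are at mutual distance at least $\theta/2$. By Fano's inequality (Tsybakov, 2009, Theorem 2.5), if all the divergences are at most $\ln(2p)/100$, then every estimator has error at least $\theta/4$ with probability greater than $1/3$ under one of these models. Thus $\mathcal R_n\ge\theta/4$ whenever $\theta^2\le c\ln(2p)/T$ and the models belong to the class. A space $F$ of dimension $w$ contains such a family with $\ln(2p)\ge cw$.

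For Theorem 4.1, take $S=2\operatorname{diag}(q)$. Use either the $D$ eigenvectors, or a family in the space associated with $w(q)$ indices such that $x\le q_j\le2x$. On that space, $2x/3\le Q\le4x$, and on its orthogonal complement $Q=\operatorname{diag}(q)$. The same holds for a single eigenvector, with $x=q_j$. All these models therefore belong to $\mathcal P(q)$, and the larger of the two families gives the lower bound.

For Theorem 4.2, the constraint $\|K\|\le1$ holds as soon as $\theta$ is at most the smallest eigenvalue of $S$ on $F$. In case 1, take $F=\operatorname{span}(\phi_j:D\le j<2D)$ with $D\asymp T^{1/(2\tau+1)}$. In case 2, take the vectors $\phi_j$ with $s_j\ge T^{-1/4}$, whose number is of order $\ln T$. In both cases, $\theta=cv_n$ is admissible for large $n$.

**Lower bounds without symmetry.** Take $\Gamma=I+\theta\phi_1\phi_D^*$, with $D\ge2$. The dynamics of the $D$-th coordinate are unchanged, so
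$$\mathrm{KL}(\mathbb P_\Gamma,\mathbb P_I)\le C\theta^2Ts_D/s_1.$$
If this is at most $1/8$, Pinsker's inequality shows that every test between the two models errs with probability at least $3/8$ under one of them. Hence $\mathcal R_n\ge\theta/2$.

For Theorem 4.1, the covariance under the alternative is
$$Q=\operatorname{diag}(q)-\tfrac12\theta q_D(\phi_1\phi_D^*+\phi_D\phi_1^*)+\tfrac12\theta^2q_D\phi_1\phi_1^*.$$
For $\theta\le1/2$, it lies between $\frac12\operatorname{diag}(q)$ and $\frac32\operatorname{diag}(q)$, so the model belongs to $\mathcal P'(q)$. Take $\theta=c\min(1,\sqrt{q_1/(q_DT)})$. For Theorem 4.2, choose $D$ with $s_D\asymp T^{-1/2}$, and take $\theta=c\sqrt{s_1s_D}\asymp T^{-1/4}$. ∎

## Appendix A. A technical lemma

The following bound adapts to martingales the Gaussian smoothing argument of Catoni and Giulini (2017).

**Lemma A.1.** *Let $(f_{k+1})$ be a finite sequence of square integrable martingale differences in $H$, with deterministic conditional covariance $V$. Let $(y_k)$ be adapted, and put $Y=\sum_ky_ky_k^*$. For $d\ge1$ and $t>0$, with probability at least $1-e^{-t}$,*
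$$\frac1{\sqrt d}\Big\|\sum_kf_{k+1}y_k^*\Big\|\le1+\frac td+\Big(\|V\|+\frac{\operatorname{tr}V}d\Big)\Big(\|Y\|+\frac{\operatorname{tr}Y}d\Big)+100\,d\sum_k\|f_{k+1}\|^4\|y_k\|^4.$$
*If $\mathbb E[e^{\langle f_{k+1},v\rangle}\mid\mathcal F_k]\le e^{\kappa\langle v,Vv\rangle}$ for all $v$, the last term can be omitted, provided that the preceding one is multiplied by $\kappa$.*

*Proof.* By projecting on an increasing sequence of subspaces, we may assume that $H$ has finite dimension. For $u,v\in H$, put
$$U_k=\sqrt d\,\langle u,f_{k+1}\rangle\langle v,y_k\rangle,\qquad \Psi(u,v)=\sum_k(U_k-U_k^4)-d\langle u,Vu\rangle\langle v,Yv\rangle.$$
For every real $x$ we have $e^{x-x^4}\le1+x+x^2$. Successive conditioning therefore gives $\mathbb Ee^{\Psi(u,v)}\le1$.

Let $\mu=\mathcal N(0,I/d)^{\otimes2}$. By Markov's inequality, $\int e^\Psi d\mu\le e^t$ with probability at least $1-e^{-t}$. Let $\mu'$ be the translate of $\mu$ by any pair $(u_0,v_0)$ of unit vectors. On this event, Jensen's inequality gives
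$$\int\Psi\,d\mu'\le\mathrm{KL}(\mu',\mu)+t=d+t.$$
Under $\mu'$, the vectors $u$ and $v$ are independent, with means $u_0$ and $v_0$. Moreover,
$$\int\langle u,Vu\rangle\,d\mu'\le\|V\|+\frac{\operatorname{tr}V}d,\qquad \int\langle u,f\rangle^4d\mu'\le10\|f\|^4,$$
and likewise for $v$. Divide by $d$ and take the supremum over $(u_0,v_0)$. In the sub-Gaussian case, use instead $\Psi=\sum_kU_k-\kappa d\langle u,Vu\rangle\langle v,Yv\rangle$. ∎

## References

- Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
- Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.
- Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
- Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48.
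- Gahbiche, M. and Pelletier, M. (2000). On the estimation of the asymptotic covariance matrix for the averaged Robbins–Monro algorithm. *C. R. Acad. Sci. Paris* 331.
- Godichon-Baggioni, A. (2016). $L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: locally strongly convex objective. arXiv:1609.05479.
- Godichon-Baggioni, A. (2017). Online estimation of the asymptotic variance for averaged stochastic gradient algorithms. arXiv:1702.00931.
- Higham, N. J. (1988). The symmetric Procrustes problem. *BIT* 28.
- Lai, T. L. and Robbins, H. (1981). Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrsch. Verw. Gebiete* 56.
- Mas, A. (2007). Weak convergence in the functional autoregressive model. *J. Multivariate Anal.* 98.
- Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814.
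- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22.
- Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.
- Tsiamis, A. and Pappas, G. J. (2021). Linear systems can be hard to learn. *IEEE Conference on Decision and Control*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wei, Z., Zhu, W., Lyu, J. and Wu, W. B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.
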